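# Value of Information Beyond Logarithmic Treewidth: Near-tight Lower Bounds under Diffie–Hellman Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

Choosing informative observations is a basic task in probabilistic reasoning. For conditionally independent sensors, Krause and Guestrin showed that greedy selection obtains a $(1-1/e)$ fraction of the optimal information gain, up to a small additive error, provided that inference is efficient. For Bayesian networks on $N$ binary variables, this covers treewidth $O(\log N)$. We show that almost nothing of this guarantee survives at slightly larger treewidth. Under the subexponential decisional bilinear Diffie–Hellman assumption, there is a constant $C$ such that the best polynomial-time ratio at treewidth $\log^C N$ is $N^{-1/2}$, up to polylogarithmic factors. For budgets of at least $n^{1/2+\Omega(1)}$ out of $n$ sensors, a uniformly random selection then has an asymptotically optimal ratio. Under the exponential Diffie–Hellman assumption for groups with linear-space arithmetic, $O(\log N)$ is exactly the treewidth up to which a constant ratio is possible. Finally, we show that these lower bounds cannot be turned into $\mathbf{NP}$-hardness results unless the polynomial hierarchy collapses.

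## 1 Introduction

A monitoring system can usually afford to read only a few of its sensors. Given a graphical model of the monitored quantities, one would like to pick the sensors whose readings say most about them. The difficulty is redundancy, since many individually informative sensors may all report the same few facts.

Krause and Guestrin [11] proved that information gain is submodular when the sensors are independent given the hidden variables. Their greedy algorithm finds a set of value $(1-1/e)OPT-\varepsilon$, and they showed that a better constant is $\mathbf{NP}$-hard to obtain in their formulation. The algorithm detects redundancy by probabilistic inference, whose cost is in general exponential in the treewidth. Submodularity, however, holds at every treewidth, and every Bayesian network is easy to sample. It is therefore natural to hope that some other algorithm keeps a constant ratio without inference, or at least a ratio that degrades slowly with the treewidth.

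Earlier lower bounds do not exclude this. Exact optimization of value of information is hard even on polytrees [12], where greedy selection works. Low treewidth is necessary for inference [5], but a selection algorithm need not perform inference. Estimating the entropy of a samplable distribution to small additive error is hard if statistical zero knowledge is [9, 7]. So are evaluating marginals [1] and acting on a sampled signal [13]. None of these results prevents one from finding a good set of sensors. Strong bounds for submodular problems are known when the function is accessed through an oracle [17], including an oracle limited to small sets [6]. Here the algorithm sees the whole model.

In this paper, we construct networks with $n$ binary sensors and polylogarithmic treewidth in which some $L$ sensors carry $L-3$ bits on average. Under the subexponential decisional bilinear Diffie–Hellman assumption, any $L$ sensors that can be found in polynomial time carry only
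$$L^2/n+\operatorname{polylog} n$$
bits on average. The first term is what random guessing already guarantees. Thus the achievable ratio falls from a constant to about $N^{-1/2}$ between logarithmic and polylogarithmic treewidth. Under the ordinary, polynomial form of the assumption, the ratio is at most $N^{-1/2+\delta}$ at treewidth $N^\delta$, for every $\delta>0$. A simpler construction, under an exponential assumption, excludes every constant ratio at treewidth $\omega(\log N)$. We also show that an oracle for statistical zero knowledge restores the ratio $1-1/e$ at every treewidth, which explains the use of cryptographic assumptions.

Our starting point is the lossy function of Peikert and Waters [16], which hides a rank-one matrix with a perturbed diagonal in the exponent of a group. Boyen and Waters [4] used pairings to shorten the keys of such functions. Garg, Hajiabadi and Ostrovsky [8] evaluate related functions in quasi-linear time by Fourier transforms. We need a different property: the evaluating circuit must have small *treewidth*, even though a hidden set of its outputs has entropy far larger than that width. Our main construction achieves this by combining pairings with the complete-subtree cover from broadcast encryption [15].

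## 2 The value of information problem without inference

A *sensing network* is a Bayesian network on $N$ binary variables $\mathcal V=\mathcal U\cup\mathcal S$. Every variable has at most two parents, and table entries are finite binary fractions. The *sensors* $\mathcal S=\{S_1,\dots,S_n\}$ have no children, so they are independent given the hidden variables $\mathcal U$. Treewidth refers to the moral graph, and a tree decomposition of the stated width is supplied with the input. We identify sensors with their indices in $[n]$. Logarithms are to base two.

Given a budget $L\le n$, let
$$F(\mathcal A)=I(\mathcal U;\mathcal A),\qquad OPT=\max_{\mathcal A\subseteq\mathcal S,\ |\mathcal A|\le L}F(\mathcal A).$$
The function $F$ is submodular and non-decreasing [11, Corollary 4]. A randomized algorithm *achieves ratio $\rho$ with error $\varepsilon$* if it always returns at most $L$ sensors and, on every instance,
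$$\mathbb E\,F(\mathcal A)\ge \rho\cdot OPT-\varepsilon. \tag{2.1}$$
Our upper bounds hold for every $\varepsilon>0$, in time polynomial in $1/\varepsilon$. Our lower bounds hold even for $\varepsilon=1$, which is the error meant when none is mentioned.

With junction-tree inference, Theorem 11 of [11] gives ratio $1-1/e$ at treewidth $w$, in time $2^{O(w)}$ times a polynomial. Without inference, two simple rules remain: take the best single sensor, or take a random set.

**Proposition 1.** *On all sensing networks, ratio $\max\{1/L,\ L/n\}\ge N^{-1/2}$ with error $\varepsilon$ is achievable in time polynomial in the input size and $1/\varepsilon$. A uniformly random set of $L$ sensors achieves ratio $L/n$ with no error.* □

All proofs are in the Appendix.

Our assumptions concern families of cyclic groups of prime order $p$, where $2^{\lambda-1}<p<2^\lambda$. Elements have unique encodings, and group operations have circuits of size polynomial in $\lambda$. Below, $a,b,c$ are independent and uniform in $\mathbb Z_p^*$. Allowing zero exponents would change advantages by only $O(1/p)$.

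- In the *decisional Diffie–Hellman* (DDH) problem, a group $\Gamma$ has generator $\gamma$. Given $(\gamma^a,\gamma^b,R)$, one must tell whether $R=\gamma^{ab}$ or $R$ is uniform in $\Gamma$.
- In the *decisional bilinear Diffie–Hellman* (DBDH) problem [2], there is a second group $\mathbb G$ of order $p$ with generator $g$. There is also a bilinear map $\hat e:\mathbb G\times\mathbb G\to\Gamma$ with polynomial-size circuits and $\hat e(g,g)=\gamma$. Given $(g^a,g^b,g^c,R)$, one must tell whether $R=\gamma^{abc}$ or $R$ is uniform in $\Gamma$.

We call the two cases *real* and *random* challenges. A problem is *$T$-hard* if no circuit of size $T$ distinguishes them with advantage above $1/T$. We use three assumptions, each for some family of groups and all large $\lambda$.

- **DBDH:** for every constant $k$, the DBDH problem is $\lambda^k$-hard.
- **Subexponential DBDH:** for some $\sigma\in(0,1]$, the DBDH problem is $2^{\lambda^\sigma}$-hard.
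- **Exponential DDH:** for some $\sigma\in(0,1]$, the DDH problem is $2^{\sigma\lambda}$-hard, in groups whose multiplication has polynomial-size layered circuits of width $O(\lambda)$.

In a layered circuit, each gate reads only the previous layer, and the inputs and outputs form the first and last layers. Elliptic curves over $O(\lambda)$-bit prime fields meet the width condition, because their arithmetic runs in linear space. Exponential hardness of DDH has been used before, for example in [18].

## 3 Lossy functions and value of information

In this section, we describe the distribution of sensor readings shared by both of our constructions.

Let $n<p$, and let $q<p$ be a power of two. The randomness of the network consists of $d\le n$ independent *sources* $x_1,\dots,x_d$, each uniform in $\{0,\dots,q-1\}$. A fixed map $\kappa:[n]\to[d]$ assigns a source to each sensor. Let $\operatorname{enc}:\Gamma\to\{0,1\}^\ell$ be the encoding of $\Gamma$.

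Given a set $Q\subseteq[n]$ of *live* sensors, we draw the following parameters:

- secret exponents $u_1,\dots,u_n,v_1,\dots,v_d$, uniform in $\mathbb Z_p^*$;
- vectors $r_1,\dots,r_n$, uniform in $\{0,1\}^\ell$;
- elements $D_i$, uniform in $\Gamma$ for $i\in Q$, and equal to $\gamma^{u_iv_{\kappa(i)}}$ for $i\notin Q$.

All uniform choices are independent. Sensor $i$ reads
$$S_i=\langle r_i,\operatorname{enc}(Y_i)\rangle \bmod 2,\qquad Y_i=D_i^{\,x_{\kappa(i)}}\prod_{j\ne\kappa(i)}\gamma^{u_iv_jx_j}. \tag{3.1}$$

An *implementation* is a circuit of fan-in two that computes (3.1) from the source bits and from *public data* drawn together with the parameters. The circuit itself does not depend on $Q$ or on the drawn values. It defines a sensing network in which source bits are fair coins, bits of public data are constant roots, and gates are deterministic variables. All variables except the $S_i$ are hidden. We write $\mathcal G_Q$ for the resulting distribution over networks. Entropies always refer to one fixed network, and $F(\mathcal A)=H(\mathcal A)$ because the sensors are deterministic.

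### 3.1 The information gap

Put $z=\sum_jv_jx_j \bmod p$ and $\Delta_i=D_i\gamma^{-u_iv_{\kappa(i)}}$. Then
$$Y_i=\gamma^{u_iz}\,\Delta_i^{\,x_{\kappa(i)}}. \tag{3.2}$$
Outside $Q$ we have $\Delta_i=1$, so all these sensors depend on the single number $z$. A live sensor also depends on its own source.

**Lemma 2.** *(a) Every network in the support of $\mathcal G_Q$ satisfies $F(\mathcal A)\le\lambda+|\mathcal A\cap Q|$ for all $\mathcal A\subseteq\mathcal S$.*

*(b) If $\kappa$ is injective on $Q$, then*
$$\mathbb E_{\mathcal G_Q}F(Q)\ge|Q|\,\bigl(1-\log(1+1/q+1/p)\bigr).$$
*The right side is at least $|Q|-3$ if $q=n$, and at least $|Q|/4$ if $q=2$ and $p\ge7$.* □

### 3.2 Hiding the informative sensors

We say that an implementation *embeds* DDH or DBDH if the following holds for every $Q$ and every $i\notin Q$. Some randomized circuit of size polynomial in $n$ and $\lambda$ maps a real challenge to a sample of $\mathcal G_Q$, and a random challenge to a sample of $\mathcal G_{Q\cup\{i\}}$. The circuit may use any random input that is independent of the challenge.

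**Lemma 3.** *For an implementation that embeds one of the two problems, there is a constant $c_0$ with the following property. Suppose that the problem is $T$-hard for some $T\ge(tn\lambda)^{c_0}$. Let $P$ be a random set that contains each sensor with probability $L/n$, and draw a network from $\mathcal G_P$. Then every algorithm that runs in time $t$ and returns a set $\mathcal A$ of at most $B$ sensors satisfies*
$$\mathbb E\,|\mathcal A\cap P|\le BL/n+1,\qquad \mathbb E\,F(\mathcal A)\le BL/n+\lambda+1.$$
□

It remains to find implementations that embed a hard problem and have small treewidth.

## 4 Hardness of approximation

### 4.1 The logarithmic threshold

The *dense implementation* takes $q=2$ and $d=L$, where $L$ divides $n$, and assigns $n/L$ sensors to each source. Its public data are the $r_i$, the $D_i$, and the elements $\gamma^{u_iv_j}$ for $j\ne\kappa(i)$. It computes each $Y_i$ by multiplying the factors in (3.1) one after another.

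**Lemma 4.** *The dense implementation embeds DDH and has $nL\lambda^{O(1)}$ variables. If multiplication has polynomial-size layered circuits of width $O(\lambda)$, its treewidth is at most $L+O(\lambda)$.* □

Taking both $\lambda$ and $L$ logarithmic in $n$ gives our first bound.

**Theorem 5.** *Assume exponential DDH. For all constants $\rho\in(0,1]$ and $k\ge1$ there is a constant $C$ such that every algorithm with running time $O(N^k)$ fails to achieve ratio $\rho$ on arbitrarily large sensing networks of treewidth at most $C\log N$. Consequently:*

*(a) no polynomial-time algorithm achieves a constant ratio under any treewidth bound $w(N)=\omega(\log N)$;*

*(b) no algorithm with running time $2^{o(w)}$ times a polynomial achieves a constant ratio on all sensing networks, where $w$ is the treewidth.* □

Under this assumption, the exponential dependence on treewidth in [11] is necessary for every constant ratio. However, the dense implementation cannot give a gap larger than its treewidth, because all its sources lie in one bag. It leaves open, for instance, whether ratio $1/w$ is achievable.

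### 4.2 The polylogarithmic case

We now give each sensor its own source. By (3.1), sensor $i$ must combine all the other sources with its own secret coefficients. We let it do so from $\log n$ short messages, which it shares with other sensors.

Let $n=2^h$ and $q=d=n$, and let $\kappa(i)=i$. Take the complete binary tree with leaves $[n]$, and identify each node with its set of leaves. Throughout, $\nu$ denotes a node other than the root, and $\bar\nu$ denotes its sibling. For each $i$, the $h$ nodes $\nu$ with $i\in\bar\nu$ partition $[n]\setminus\{i\}$.

Draw an independent uniform secret $s_\nu\in\mathbb Z_p^*$ for every $\nu$. The public data of the *tree implementation* are the $r_i$, the $D_i$, and the elements
$$M_{j,\nu}=g^{v_j/s_\nu}\quad(j\in\nu),\qquad K_{i,\nu}=g^{u_is_\nu}\quad(i\in\bar\nu). \tag{4.1}$$
The circuit works in two passes.

**Upward pass.** For all nodes $\mu\subseteq\nu$, it computes
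$$Z_{\mu,\nu}=\prod_{j\in\mu}M_{j,\nu}^{\,x_j}.$$
At a leaf $\mu$ this is one exponentiation. At an internal node it is the product of the values at the two children.

**Downward pass.** The message $Z_{\nu,\nu}$ is read by every leaf in $\bar\nu$. Leaf $i$ computes
$$Y_i=D_i^{\,x_i}\prod_{\nu:\ i\in\bar\nu}\hat e\,(Z_{\nu,\nu},K_{i,\nu}), \tag{4.2}$$
and then $S_i$.

**Lemma 6.** *The tree implementation computes (3.1). There is a constant $c_1\ge2$, depending only on the group family, such that it has at most $n\lambda^{c_1}$ variables and treewidth at most $\lambda^{c_1}$.* □

For $i\ne j$, anyone can compute $\gamma^{u_iv_j}$ by pairing the two keys at the place where the paths to $i$ and $j$ separate. There is no such place for $i=j$. The next lemma shows that the diagonal entries are indeed hidden.

**Lemma 7.** *The tree implementation embeds DBDH.* □

Choosing the live set uniformly at random gives our main result.

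**Theorem 8.** *Assume subexponential DBDH, and let $W=\log^Cn$ for a suitable constant $C\ge1$. For every large power of two $n$ and every $L\le n$, there is a distribution over sensing networks with $n$ sensors, at most $nW$ variables and treewidth at most $W$, such that:*

*(a) $\mathbb E\,OPT\ge L-3$;*

*(b) for every polynomial-time algorithm, all sufficiently large $n$, and all $L,B\le n$, if the algorithm returns at most $B$ sensors, then*
$$\mathbb E\,F(\mathcal A)\le BL/n+W.$$

*Under DBDH alone, the same holds with $W=n^\delta$ for every fixed $\delta>0$.* □

The parameter $B$ shows that a moderately larger budget does not help. When $L$ is much larger than $W$, collecting half of the optimal information takes about half of all sensors. For $B=L$, the theorem matches Proposition 1 up to a factor $O(W)$ at every budget.

**Corollary 9.** *Assume subexponential DBDH, and consider sensing networks of treewidth at most $\log^CN$, with $C$ as in Theorem 8.*

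*(a) No polynomial-time algorithm achieves ratio $(\log^{2C}N)/\sqrt N$.*

*(b) Fix $\beta>0$ and budgets $L=L(n)$ with $n^{1/2+\beta}\le L\le n$. No polynomial-time algorithm achieves ratio $(1+\beta)L/n$ for these budgets.*

*Under DBDH alone, both statements hold at treewidth at most $N^\delta$ for every fixed $\delta>0$, with ratio $N^{-1/2+\delta}$ in (a).* □

For example, if half of the sensors may be selected, the best constant ratio on these networks is $1/2$. Since $F(\mathcal A)=H(\mathcal A)$ in our constructions, all these lower bounds also apply to choosing sensors of maximum joint entropy.

### 4.3 Adaptive policies and noisy sensors

An *adaptive policy* reads sensors one at a time from a single draw of the network, and each choice may depend on the earlier readings. Its gain is the mutual information between $\mathcal U$ and its transcript, for a fixed network and fixed coins. Let $H_2$ denote the binary entropy function.

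**Proposition 10.** *Under either assumption of Theorem 8, the following hold.*

*(a) The bound in Theorem 8(b) holds for the expected gain of every polynomial-time adaptive policy that reads at most $B$ sensors.*

*(b) Fix a binary fraction $\theta\in(0,1/2)$, and flip every sensor independently with probability $\theta$. Then Theorem 8 holds with $(1-H_2(\theta))L$ in place of $L$ in both inequalities, and Corollary 9 holds for such noisy sensors.* □

## 5 Approximating entropies with an oracle

We now explain why the bounds of Sec. 4 are not $\mathbf{NP}$-hardness results. The greedy rule needs only entropies of samplable distributions, each to inverse-polynomial accuracy.

The promise problem ENTROPY APPROXIMATION takes a sampling circuit and an integer $k$. It asks whether the entropy of the output is at least $k+1$ or at most $k-1$. Goldreich, Sahai and Vadhan [9] showed that it lies in $\mathbf{SZK}$, the class of promise problems with statistical zero-knowledge proofs. Using it in place of the entropy estimator of [11] gives the following.

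**Theorem 11.** *Given an oracle for ENTROPY APPROXIMATION, a deterministic algorithm achieves ratio $1-1/e$ with error $\varepsilon$ on all sensing networks, in time polynomial in the input size and $1/\varepsilon$. The oracle may answer arbitrarily outside its promise.* □

Mahmoody and Xiao [14] proved that $\mathbf{BPP}^{\mathbf{SZK}}\subseteq\mathbf{AM}\cap\mathbf{coAM}$, where promise problems are allowed as oracles.

**Corollary 12.** *Consider the task of finding at most $L$ sensors with $F(\mathcal A)\ge(1-1/e)OPT-\varepsilon$ in a sensing network, where $1/\varepsilon$ is given in unary. Unless the polynomial hierarchy collapses, this task is not $\mathbf{NP}$-hard under randomized polynomial-time Turing reductions. The same holds for every smaller ratio.* □

## 6 Conclusions

We showed that the efficient-inference hypothesis in the guarantee of Krause and Guestrin cannot be dropped, under Diffie–Hellman assumptions. Under exponential DDH, their algorithm already covers the whole range of treewidths in which any constant ratio is possible. Under subexponential DBDH, polylogarithmic treewidth makes the best single sensor or a random set near-optimal among efficient methods. In the latter case, constant-factor selection is intractable and yet not $\mathbf{NP}$-hard, unless the polynomial hierarchy collapses. Our bounds do not determine how quickly the ratio falls between treewidth $\omega(\log N)$ and $\log^CN$.

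## Appendix

*Proof of Proposition 1.* Add the sensors in uniformly random order. By submodularity, the expected marginal increases are non-increasing. They sum to $F(\mathcal S)\ge OPT$, so the first $L$ of them sum to at least $(L/n)OPT$.

Submodularity also gives a sensor $X$ with $F(X)\ge OPT/L$. Each value $F(X)=H(X)-H(X\mid\operatorname{pa}X)$ depends on the joint distribution of at most three binary variables. Polynomially many forward samples estimate all these values within $\varepsilon/3$, with total failure probability at most $\varepsilon/3$. Since $F(X)\le1$, the sensor with the largest estimate has expected value at least $OPT/L-\varepsilon$. Use this rule if $L^2\le n$, and the random set otherwise. □

*Proof of Lemma 2.* (a) By (3.2), the sensors outside $Q$ are functions of $z$. Hence
$$H(\mathcal A)\le H(z)+|\mathcal A\cap Q|\le\lambda+|\mathcal A\cap Q|.$$

(b) We use the collision argument behind the leftover hash lemma [10]. Fix $u$ and $v$. The pairs $(\Delta_i,r_i)$ for $i\in Q$ are then independent and uniform.

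Fix two source vectors $x,x'$ and a sensor $i\in Q$ with $x_{\kappa(i)}\ne x'_{\kappa(i)}$. The difference of these two sources is nonzero modulo $p$, because $q<p$. So by (3.2), $Y_i(x)/Y_i(x')$ is uniform in $\Gamma$. Distinct encodings have equal inner products with $r_i$ with probability $1/2$. Therefore
$$\Pr[S_i(x)=S_i(x')]=\tfrac12(1+1/p).$$
For fixed $x,x'$, the events $S_i(x)=S_i(x')$ are independent over $i\in Q$.

Now let $x,x'$ be independent and uniform. The events $x_{\kappa(i)}=x'_{\kappa(i)}$ have probability $1/q$, and they are independent over $i\in Q$ because $\kappa$ is injective on $Q$. Let $\chi$ be the collision probability of the readings of $Q$ in a fixed network. Then
$$\mathbb E\,\chi\le\left(\frac1q+\Bigl(1-\frac1q\Bigr)\frac{1+1/p}{2}\right)^{|Q|}\le2^{-|Q|}\Bigl(1+\frac1q+\frac1p\Bigr)^{|Q|}.$$
Shannon entropy is at least $-\log\chi$, so Jensen's inequality gives $\mathbb E\,F(Q)\ge-\log\mathbb E\,\chi$. This is the claimed bound.

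For $q=n$, the loss is at most $n\log(1+2/n)\le2\log e<3$. For $q=2$ and $p\ge7$, we have $\log(3/2+1/7)<3/4$. □

*Proof of Lemma 3.* Fix $P$. Consider the test that runs the algorithm on a network, draws $j$ uniformly from $[n]$, and accepts if $j\in\mathcal A\cap P$. It accepts with probability $\mathbb E|\mathcal A\cap P|/n$.

Compose this test with the embedding for any $Q$ and $i\notin Q$. Fix all random choices other than the challenge so as to preserve the advantage. For a suitable constant $c_0\ge2$, the result is a circuit of size at most $(tn\lambda)^{c_0}\le T$. Hence the acceptance probabilities of the test under $\mathcal G_Q$ and $\mathcal G_{Q\cup\{i\}}$ differ by at most $1/T$.

Passing from $P$ to $[n]$ one sensor at a time gives
$$\mathbb E_{\mathcal G_P}|\mathcal A\cap P|\le\mathbb E_{\mathcal G_{[n]}}|\mathcal A\cap P|+n^2/T.$$
The distribution $\mathcal G_{[n]}$ does not depend on $P$. Averaged over $P$, the first term on the right is therefore at most $BL/n$. The second is at most $1$. The bound on $F$ follows from Lemma 2(a). □

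*Proof of Lemma 4.* Given $Q$, a sensor $i\notin Q$ and a challenge $(\gamma^a,\gamma^b,R)$, implicitly set $u_i=a$ and $v_{\kappa(i)}=b$. Draw all other exponents and all vectors $r_j$ as prescribed.

For every pair $(i',j)\ne(i,\kappa(i))$, at most one of $u_{i'}$ and $v_j$ is unknown. So $\gamma^{u_{i'}v_j}$ is a known power of $\gamma$, $\gamma^a$ or $\gamma^b$. Draw $D_{i'}$ uniformly for $i'\in Q$, and set $D_i=R$. This produces all the public data, distributed as in $\mathcal G_Q$ for a real challenge and as in $\mathcal G_{Q\cup\{i\}}$ for a random one.

Each $Y_i$ is computed in $L$ stages. Stage $j$ uses $x_j$ to select either a public element or the identity, and multiplies the running product by it. The selection takes $O(\lambda)$ constants and gates, as does the final inner product. This gives the bound on the number of variables.

For the decomposition, first remove the sources. The remaining circuits of different sensors are disjoint. Each has a path decomposition of width $O(\lambda)$, with three kinds of bags: a selection together with the current running product, two consecutive layers of a multiplication, and the inner product together with its inputs. Concatenate these paths and add the $L$ sources to every bag. □

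*Proof of Theorem 5.* Let $n$ be a large power of two, and put
$$\lambda=\bigl\lceil(2k+3)c_0\sigma^{-1}\log n\bigr\rceil.$$
Let $L$ be the power of two with $8\lambda/\rho\le L<16\lambda/\rho$. For large $n$ we have $n<p$ and $L^2\le n$, and $L$ divides $n$.

Use the dense implementation. For each source, let $P$ contain one uniformly random sensor assigned to it. By Lemma 4, $n\le N\le n^2$ for large $n$, and the treewidth is at most $C\log N$. Here $C$ depends only on $k$, $\rho$ and the group family.

The algorithm runs in time $t\le n^{2k+1}$, so $(tn\lambda)^{c_0}\le n^{(2k+3)c_0}\le2^{\sigma\lambda}$. If it satisfied (2.1) on all these networks, Lemmas 2(b) and 3 would give
$$2\lambda-1\le\rho L/4-1\le\mathbb E\,F(\mathcal A)\le L^2/n+\lambda+1\le\lambda+2.$$
This is false for $\lambda>3$.

Statement (a) follows because $w(N)\ge C\log N$ for large $N$. For (b), a running time $2^{o(w)}N^k$ is $O(N^{k+1})$ when $w\le C\log N$, whatever the constant $C$. Apply the first statement with $k+1$. □

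*Proof of Lemma 6.* For $i\in\bar\nu$, bilinearity and (4.1) give
$$\hat e\,(Z_{\nu,\nu},K_{i,\nu})=\gamma^{\,u_i\sum_{j\in\nu}v_jx_j}.$$
These nodes $\nu$ partition $[n]\setminus\{i\}$, so (4.2) agrees with (3.1).

Represent every bit of every $Z_{\mu,\nu}$ by a gate of its own. We assign each variable a *home* in the binary tree. Leaf $i$ is the home of:

- the bits of $x_i$;
- the constants $r_i$, $D_i$, $M_{i,\nu}$ and $K_{i,\nu}$;
- the gates that compute the $Z_{\{i\},\nu}$, $Y_i$ and $S_i$.

An internal node $\mu$ is the home of the gates that compute the $Z_{\mu,\nu}$ from the values at its children.

We use the same tree for the decomposition. The bag at $\mu$ contains:

1. the variables whose home is $\mu$;
2. the bits of $Z_{\mu',\nu}$, for each child $\mu'$ of $\mu$ and each $\nu\supseteq\mu'$;
3. the bits of $Z_{\nu,\nu}$, for each $\nu$ with $\mu\subseteq\bar\nu$.

A gate at an internal node reads only variables of kinds 1 and 2. A gate at a leaf reads only variables of kinds 1 and 3. Thus every variable shares its home bag with all its parents, and every edge of the moral graph is covered.

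Next we check connectivity. For $\mu\ne\nu$, a bit of $Z_{\mu,\nu}$ occurs exactly at $\mu$ and its parent. A bit of $Z_{\nu,\nu}$ occurs at $\nu$, at its parent, and throughout the subtree of $\bar\nu$. Every other variable occurs in one bag. Each of these sets of nodes is connected.

A leaf performs $h+1$ exponentiations with $h$-bit exponents, $h$ pairings, $h$ further multiplications and one inner product. An internal node performs at most $h$ multiplications. Kinds 2 and 3 add at most $3h$ group elements. So every bag has $h^2\lambda^{O(1)}$ variables. Since $h<\lambda$ and there are fewer than $2n$ bags, both bounds follow. □

*Proof of Lemma 7.* Fix $Q$ and $i\notin Q$, and let $(g^a,g^b,g^c,R)$ be the challenge. Draw $u'_j$ and $v_j$ for all $j\ne i$, and $s'_\nu$ for all $\nu$, independently and uniformly from $\mathbb Z_p^*$. Implicitly set
$$v_i=a,\qquad u_i=bc,\qquad u_j=c\,u'_j\ \ (j\ne i),\qquad s_\nu=\begin{cases}s'_\nu/c,&i\in\bar\nu,\\ s'_\nu,&i\notin\bar\nu.\end{cases}$$
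For each fixed $c$, the exponents $u_j$, $v_j$ and $s_\nu$ are independent and uniform in $\mathbb Z_p^*$, as required. We show that all public data can be computed from the challenge.

The key $M_{j,\nu}$ is needed only for $j\in\nu$, so $j=i$ forces $i\notin\bar\nu$. The possible cases are
$$M_{j,\nu}=\begin{cases}(g^a)^{1/s'_\nu},&j=i,\\ (g^c)^{v_j/s'_\nu},&j\ne i,\ i\in\bar\nu,\\ g^{v_j/s'_\nu},&j\ne i,\ i\notin\bar\nu.\end{cases}$$
The key $K_{j,\nu}$ is needed only for $j\in\bar\nu$, so $j=i$ forces $i\in\bar\nu$. The possible cases are
$$K_{j,\nu}=\begin{cases}(g^b)^{s'_\nu},&j=i,\\ g^{u'_js'_\nu},&j\ne i,\ i\in\bar\nu,\\ (g^c)^{u'_js'_\nu},&j\ne i,\ i\notin\bar\nu.\end{cases}$$
For $j\notin Q\cup\{i\}$, set $D_j=\hat e(g^c,g)^{u'_jv_j}=\gamma^{u_jv_j}$. Draw $D_j$ uniformly for $j\in Q$, draw all the $r_j$, and set $D_i=R$.

For a real challenge, $D_i=\gamma^{abc}=\gamma^{u_iv_i}$, and the network has distribution $\mathcal G_Q$. For a random challenge, $D_i$ is uniform and independent of everything else, and the network has distribution $\mathcal G_{Q\cup\{i\}}$. □

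*Proof of Theorem 8.* Use the tree implementation. Let $P$ be a uniformly random set of $L$ sensors, and draw the network from $\mathcal G_P$.

Under subexponential DBDH, take $\lambda=\lceil(\log n)^{2/\sigma}\rceil$ and $C=2c_1/\sigma+1$. The DBDH problem is then $n^{\log n}$-hard. Under DBDH alone, take $\lambda=\lfloor n^{\delta/c_1}\rfloor$, so that every polynomial in $n$ is bounded by a polynomial in $\lambda$.

In both cases, for large $n$ we have $n<p$ and $\lambda+1\le\lambda^{c_1}\le W$. The hypothesis of Lemma 3 holds for every polynomial running time once $n$ is large, independently of $L$ and $B$. Lemma 6 gives the size and the treewidth. Lemma 2(b) gives (a), and Lemmas 7 and 3 give (b). □

*Proof of Corollary 9.* Apply Theorem 8 with $B=L$. Under DBDH alone, use $W=n^{\delta/2}$ for (a) and $W=n^{\min\{\delta,\beta\}}$ for (b). Since $n\le N$, the networks obey the stated treewidth bounds. An algorithm with ratio $\rho$ must satisfy
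$$\rho\,(L-3)-1\le L^2/n+W. \tag{A.1}$$

For (a), take $L=\lceil\sqrt n\rceil$. As $N\le nW$, (A.1) gives
$$\rho=O(W/\sqrt n)=O(W^{3/2}/\sqrt N).$$
This is $o((\log^{2C}N)/\sqrt N)$ under the first assumption and $o(N^{-1/2+\delta})$ under the second.

For (b), substituting $\rho=(1+\beta)L/n$ in (A.1) gives $\beta L^2/n\le W+O(1)$. This fails for large $n$, because $L^2/n\ge n^{2\beta}$. □

*Proof of Proposition 10.* (a) We may assume that the policy never reads a sensor twice. Let $\mathcal A$ be the set of sensors it reads and $\Theta$ its transcript. Fix the network, the set $P$ and the coins of the policy. The gain is then
$$H(\Theta)\le\lambda+H(\Theta\mid z).$$
Given $z$, all readings outside $P$ are fixed. The successive readings inside $P$ therefore determine the whole run, including when it stops. Hence they form a prefix-free binary code for $\Theta$, and $H(\Theta\mid z)\le\mathbb E|\mathcal A\cap P|$.

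A polynomial-time algorithm can sample the network, simulate the policy and output $\mathcal A$. Lemma 3 thus bounds the overall expectation of $|\mathcal A\cap P|$ by $BL/n+1$.

(b) Write $\tilde{\mathcal A}$ for the noisy readings, $\tilde F$ for their information gain, and $\alpha=1-H_2(\theta)$. Then
$$\tilde F(\mathcal A)=H(\tilde{\mathcal A})-|\mathcal A|H_2(\theta).$$
Conditioning on the noise shows that $H(\tilde P)\ge H(P)$. Hence $\mathbb E\,\tilde F(P)\ge\alpha L-3$.

Conditioning on $z$ shows that
$$H(\tilde{\mathcal A})\le\lambda+|\mathcal A\cap P|+|\mathcal A\setminus P|\,H_2(\theta),$$
so $\tilde F(\mathcal A)\le\lambda+\alpha|\mathcal A\cap P|$. The noisy network is computable from the noiseless one, so Lemma 3 still applies and gives $\mathbb E\,\tilde F(\mathcal A)\le\alpha BL/n+W$.

Inequality (A.1) becomes $\rho(\alpha L-3)-1\le\alpha L^2/n+W$. Since $\alpha$ is a positive constant, both conclusions of Corollary 9 follow as before. □

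*Proof of Theorem 11.* The table entries are binary fractions, so the marginal of any $\mathcal B\subseteq\mathcal V$ is sampled exactly by a circuit of polynomial size. Take $m$ independent copies of this circuit, and query the oracle for $k=0,\dots,mN$. Let $k^*$ be the largest $k$ for which it answers that the entropy is large, and let $k^*=0$ if there is none. Then
$$k^*-1<mH(\mathcal B)<k^*+2,$$
so $k^*/m$ is within $2/m$ of $H(\mathcal B)$.

By conditional independence, the marginal increase of a sensor $X\notin\mathcal A$ is
$$H(\mathcal A\cup X)-H(\mathcal A)-H(X\cup\operatorname{pa}X)+H(\operatorname{pa}X).$$
We can thus estimate it within $8/m$. Start from $\mathcal A_0=\emptyset$, and repeatedly add the sensor with the largest estimate. By submodularity and monotonicity, some sensor has marginal increase at least $(OPT-F(\mathcal A_j))/L$. Therefore
$$OPT-F(\mathcal A_{j+1})\le(1-1/L)\bigl(OPT-F(\mathcal A_j)\bigr)+16/m.$$
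After $L$ steps, $F(\mathcal A_L)\ge(1-1/e)OPT-16L/m$. Take $m=\lceil16L/\varepsilon\rceil$. □

*Proof of Corollary 12.* A reduction from SAT must succeed with every correct solver for the task. The algorithm of Theorem 11 is such a solver, also for any smaller ratio. Composing the two puts SAT in $\mathbf{BPP}^{\mathbf{SZK}}$, and hence in $\mathbf{coAM}$ by [14]. The inclusion $\mathbf{NP}\subseteq\mathbf{coAM}$ collapses the polynomial hierarchy [3]. □

## References

[1] A. Bhattacharyya, S. Gayen, S. Kandasamy, V. Raval, and N. V. Vinodchandran. Efficient inference of interventional distributions. arXiv:2107.11712, 2021.

[2] D. Boneh and X. Boyen. Efficient selective-ID secure identity-based encryption without random oracles. In *EUROCRYPT*, 2004.

[3] R. Boppana, J. Håstad, and S. Zachos. Does co-NP have short interactive proofs? *Information Processing Letters*, 25, 1987.

[4] X. Boyen and B. Waters. Shrinking the keys of discrete-log-type lossy trapdoor functions. In *ACNS*, 2010.

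[5] V. Chandrasekaran, N. Srebro, and P. Harsha. Complexity of inference in graphical models. In *UAI*, 2008.

[6] A. Downie, B. Gharesifard, and S. L. Smith. Submodular maximization with limited function access. arXiv:2201.00724, 2022.

[7] Z. Dvir, D. Gutfreund, G. Rothblum, and S. Vadhan. On approximating the entropy of polynomial mappings. In *Innovations in Computer Science*, 2011.

[8] S. Garg, M. Hajiabadi, and R. Ostrovsky. Efficient range-trapdoor functions and applications: Rate-1 OT and more. In *TCC*, 2020.

[9] O. Goldreich, A. Sahai, and S. Vadhan. Can statistical zero knowledge be made non-interactive? or On the relationship of SZK and NISZK. In *CRYPTO*, 1999.

[10] R. Impagliazzo, L. Levin, and M. Luby. Pseudo-random generation from one-way functions. In *STOC*, 1989.

[11] A. Krause and C. Guestrin. Near-optimal nonmyopic value of information in graphical models. In *UAI*, 2005. arXiv:1207.1394.

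[12] A. Krause and C. Guestrin. Optimal value of information in graphical models. *Journal of Artificial Intelligence Research*, 35, 2009.

[13] Y. Liu. On the complexity of Bayesian signal processing. arXiv:2608.29840, 2026.

[14] M. Mahmoody and D. Xiao. On the power of randomized reductions and the checkability of SAT. In *CCC*, 2010.

[15] D. Naor, M. Naor, and J. Lotspiech. Revocation and tracing schemes for stateless receivers. In *CRYPTO*, 2001.

[16] C. Peikert and B. Waters. Lossy trapdoor functions and their applications. In *STOC*, 2008.

[17] Z. Svitkina and L. Fleischer. Submodular approximation: Sampling-based algorithms and lower bounds. *SIAM Journal on Computing*, 40, 2011.

[18] M. Zhandry. The magic of ELFs. In *CRYPTO*, 2016.
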